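# Globally Stable Manifolds of Equilibria in the Competitive SIS Networked Model: Three Viruses Are Rigid, Four Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The competitive networked susceptible-infected-susceptible (SIS) model is known to admit attracting lines and planes of equilibria. We ask which other shapes are possible when the number of nodes and the rates are free, and each virus spreads over a strongly connected directed graph. Call a compact set of equilibria globally stable if it is Lyapunov stable and attracts every solution in which all viruses are initially present. With three viruses, such a set has dimension at most two, however large the network. If it is a manifold, it is a point, an arc or a disc. With four or more viruses, a compact smooth manifold with boundary occurs if, and only if, it is contractible. The restriction for three viruses disappears once a null set of initial conditions is exempted: every nonempty compact real algebraic set then occurs up to homeomorphism, and hence so does every closed smooth manifold.

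## 1. Introduction

Competitive SIS models describe viruses, opinions or products that spread over a network of populations and exclude one another within each individual. With two or three viruses, generic parameters give finitely many equilibria [5, 20]. For two viruses, topological methods constrain their number and type [1].

Special parameters give continua of equilibria, and then the eventual mix of viruses can vary continuously with the initial outbreak. Liu et al. [8] found lines of equilibria for two viruses. Ye, Anderson and Liu [20, Proposition 3.9] enlarged this family and proved local attractivity, and Paré et al. [13] found analogous sets for more viruses. For three viruses, Gracy, Ye, Anderson and Uribe obtained a locally attractive line and, for identical viruses, a globally attractive plane [5, Theorems 6 and 7]. Inside the state space, that plane is the triangle spanned by the three single-virus equilibria.

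We ask whether the line and the plane reflect a constraint of the model, or only the way these examples were built. As far as we know, this question has not been studied. The tri-virus system is not monotone [5, Theorem 1], so there is no evident reason for a constraint. Our main results are the following.

i) For $m\in\{2,3\}$ viruses, a globally stable set of equilibria has dimension at most $m-1$. For $m=3$, a two-dimensional one contains a curvilinear triangle through the three single-virus equilibria. The manifolds that occur are exactly the closed balls of dimension at most $m-1$; see Theorem 1.

ii) For three viruses, every nonempty compact real algebraic set is homeomorphic to an *almost* globally stable set of coexistence equilibria; see Theorem 2.

iii) For each $m\ge4$, the compact smooth manifolds that occur as globally stable sets of equilibria are exactly the contractible ones; see Theorem 3. In particular, the bound $m-1$ is replaced by no bound at all.

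The networks in ii) and iii) are directed, have unequal healing rates, and have a size that depends on the prescribed set. A continuum of equilibria can be destroyed by an arbitrarily small perturbation, so these networks must satisfy exact identities. As an auxiliary result, we show that three viruses can compute positive rational functions exactly.

Several ideas come from elsewhere. Ordered arcs of equilibria are familiar in monotone and analytic systems; see, e.g., [17]. Lemma 3 adapts a standard fact about global attractors; compare [14, 19]. Theorem 2 is in the spirit of the universality theorems of Smale for competing species [16] and Datta for Nash equilibria [3]. Our use of positive representations of polynomials resembles that of Mossel and Peres [11], and Section 5 uses a composite Lyapunov function as in singular perturbation theory [7].

### Paper Outline

Section 2 formulates the problem. Section 3 proves the restrictions for two and three viruses. Section 4 develops exact computation, which Sections 5 and 6 use to prove Theorems 2 and 3. Section 7 gives examples and Section 8 concludes. Two lemmas from differential topology are proved in the Appendix.

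### Notations

Let $[n]=\{1,\dots,n\}$. We write $a\gg b$ if every entry of $a-b$ is positive, and $f\asymp g$ if $cg\le f\le Cg$ for positive constants $c,C$. Such constants may change from line to line. Manifolds may have boundary unless they are called closed. A function on a box is *regular* if it is a quotient of polynomials whose denominator is positive on the box.

## 2. Problem Formulation

### 2.1. Model and assumptions

Let $x_i^k$ be the fraction of population $i\in[n]$ infected with virus $k\in[m]$. The model [5, 13] is

$$\dot x_i^k=-\delta_i^kx_i^k+s_ig_i^k,\qquad s_i=1-\sum_{l=1}^m x_i^l,\qquad g_i^k=\sum_{j=1}^n\beta_{ij}^kx_j^k. \tag{1}$$

We call $x_i^k$ a *level* and $g_i^k$ a *force* of infection. Every system in this paper, including those we construct, satisfies the following.

**Assumption 1.** All $\delta_i^k$ are positive, and each $B^k=[\beta_{ij}^k]$ is nonnegative and irreducible.

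The state space is $\mathcal D=\{x\ge\mathbf 0: s\ge\mathbf 0\}$, and neighborhoods of states are relative to $\mathcal D$. Let $\mathcal D_+$ be the set of states with $x^k\ne\mathbf 0$ for all $k$. The Jacobian of (1) is $J(x)$.

### 2.2. Sets of equilibria

An equilibrium is a *boundary equilibrium* if exactly one virus is present, and a *$k$-coexistence equilibrium* if exactly $k\ge2$ are present.

A nonempty compact set $\mathcal E\subset\mathcal D$ of equilibria is *stable* if, for every neighborhood $U$ of $\mathcal E$, all solutions starting close enough to $\mathcal E$ remain in $U$. A stable set is

- *globally stable* if $\operatorname{dist}(x(t),\mathcal E)\to0$ for every $x(0)\in\mathcal D_+$;
- *almost globally stable* if this holds for Lebesgue-almost every $x(0)\in\mathcal D_+$;
- *locally exponentially stable* if $\operatorname{dist}(x(t),\mathcal E)\le Ce^{-ct}\operatorname{dist}(x(0),\mathcal E)$ for $x(0)$ near $\mathcal E$.

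### 2.3. Preliminary lemma

We collect standard facts from [5, Section 2], [13] and [20, Lemmas 3.1–3.3].

**Lemma 1.**

i) The set $\mathcal D$ and its faces $\{x^k=\mathbf 0\}$ are positively invariant. If $x^k(0)\neq\mathbf 0$, then $x^k(t)\gg\mathbf 0$ for $t>0$.

ii) At an equilibrium, $s\gg\mathbf 0$, and for each $k$ either $x^k=\mathbf 0$ or $x^k\gg\mathbf 0$.

iii) Virus $k$ has at most one boundary equilibrium. We denote its nonzero block by $\tilde x^k$.

iv) If $m=2$ and $P=\operatorname{diag}(I,-I)$, then $PJ(x)P$ is irreducible and Metzler (nonnegative off the diagonal) in the interior of $\mathcal D$.

The positivity claims hold for every $m$. Indeed, $\dot s_i>0$ whenever $s_i=0$, so for $t>0$ each $x^k$ solves a linear equation with an irreducible Metzler matrix.

### 2.4. Problem statements

i) Can three viruses have a globally stable set of equilibria of dimension greater than two?

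ii) What changes if only almost every solution must be attracted?

iii) For each $m\ge2$, which compact smooth manifolds can be globally stable sets of equilibria?

## 3. Rigidity for two and three viruses

We first describe the equilibria at which only two viruses are present.

**Lemma 2.** Let $m=2$, and let $\mathcal S$ be the set of 2-coexistence equilibria at which $J$ has no eigenvalue with positive real part. If $\mathcal S$ is infinite, then it contains every 2-coexistence equilibrium, and it is an open arc with ends $(\mathbf 0,\tilde x^2)$ and $(\tilde x^1,\mathbf 0)$.

*Proof:* Write $q\preceq p$ if $P(p-q)\ge\mathbf 0$, and $q\prec p$ if $P(p-q)\gg\mathbf 0$. Let $\mathcal N$ be the set of points of $\mathcal S$ that are not isolated equilibria. It is closed in the interior of $\mathcal D$. It is nonempty because $\mathcal S$ is infinite and semialgebraic.

At $p\in\mathcal N$ the Jacobian is singular, so zero is the Perron eigenvalue of $PJP$. Thus $\ker J(p)$ is spanned by a vector $\succ\mathbf 0$, and some $2n-1$ of the equilibrium equations define an analytic curve through $p$. The remaining equation has zeros accumulating at $p$ on this curve, so it holds identically. Near $p$, the tangent of the curve is $\succ\mathbf 0$ and lies in $\ker J$. By the Perron–Frobenius theorem, these nearby points belong to $\mathcal N$.

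Hence $\mathcal N$ is a one-dimensional manifold, and each component $A$ is a strictly increasing open arc. Its two limits are equilibria. They are not interior points of $\mathcal D$, since they would then belong to $A$. By Lemma 1, they are $(\mathbf 0,\tilde x^2)$ and $(\tilde x^1,\mathbf 0)$.

Let $q$ be any 2-coexistence equilibrium. If $\theta=\max_iq_i^1/\tilde x_i^1\ge1$, then at a maximizing index

$$\delta_i^1q_i^1<(1-q_i^1)(B^1q^1)_i\le\theta(1-\tilde x_i^1)(B^1\tilde x^1)_i=\delta_i^1q_i^1,$$

which is impossible. Arguing likewise for virus 2, we get $(\mathbf 0,\tilde x^2)\prec q\prec(\tilde x^1,\mathbf 0)$.

Let $p$ be the lowest point of $\overline A$ with $q\preceq p$. It is not the lower end. By minimality $q\prec p$ fails, so it is not the upper end either. The vector field is quadratic, so $J((p+q)/2)(p-q)=\mathbf 0$. A nonnegative null vector of an irreducible Metzler matrix is zero or strictly positive. Therefore $q=p\in A$. ∎

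The next two lemmas hold for every $m$.

**Lemma 3.** A globally stable set $\mathcal E$ of equilibria can be contracted to a point inside each of its neighborhoods. If $\mathcal E$ is a topological manifold, it is contractible.

*Proof:* Let $U$ be a neighborhood, and let $U_1$ be an open neighborhood from which solutions never leave $U$. Fix $x_*\in\mathcal D_+$. The points $(1-\theta)x+\theta x_*$, with $x\in\mathcal E$ and $\theta\in[0,1]$, form a compact subset of $\mathcal E\cup\mathcal D_+$. Each of them reaches $U_1$. By compactness, some time-$T$ map $\varphi_T$ sends all of them into $U$. Since $\varphi_T$ fixes $\mathcal E$ pointwise, $\varphi_T((1-\theta)x+\theta x_*)$ is the required contraction. A compact manifold is a retract of some neighborhood, which gives the last claim. ∎

**Lemma 4.** Let $\mathcal E$ be a globally stable set of equilibria, and let $\mathcal C$ be the set of all equilibria in $\mathcal D_+$. If $d=\dim\mathcal C\ge1$, then $\mathcal E\setminus\mathcal D_+$ contains a finite simplicial complex carrying a nonzero $(d-1)$-cycle modulo 2.

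*Proof:* Global attraction gives $\mathcal C=\mathcal E\cap\mathcal D_+$, so $\mathcal C$ is open in $\mathcal E$. By Lemma 1, $\mathcal C$ is the intersection of a real algebraic set with the interior of $\mathcal D$. Triangulate $\overline{\mathcal C}$ so that $\overline{\mathcal C}\setminus\mathcal C$ is a subcomplex [2, Theorem 9.2.1]. This subcomplex has dimension less than $d$. Let $\zeta$ be the sum modulo 2 of all $d$-simplices.

Sullivan's theorem [18] states that the link of any point of a real algebraic set has even Euler characteristic. Consider an interior point of a $(d-1)$-simplex that is a face of exactly $r$ simplices of dimension $d$. Its link is the join of $S^{d-2}$ with $r$ points, whose Euler characteristic is $r$ modulo 2. Hence $r$ is even if the point is in $\mathcal C$, and the cycle $\partial\zeta$ is supported in $\overline{\mathcal C}\setminus\mathcal C\subset\mathcal E\setminus\mathcal D_+$.

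Suppose that $\partial\zeta=0$. An open $d$-simplex is open in $\mathcal E$. Collapsing its complement gives a map $\mathcal E\to S^d$ that sends $[\zeta]$ to the generator of $H_d(S^d;\mathbb Z_2)$. This map extends to a neighborhood of $\mathcal E$ by Tietze's theorem, so it is null-homotopic by Lemma 3. This is a contradiction. ∎

**Corollary 1.** For any $m$, a globally stable set of equilibria contained in $\mathcal D_+$ is a single point.

*Proof:* It equals $\mathcal C$, which is finite by Lemma 4. Now apply Lemma 3. ∎

**Theorem 1.** Consider (1) under Assumption 1 with $m\in\{2,3\}$, and let $\mathcal E$ be a globally stable set of equilibria.

i) The topological dimension of $\mathcal E$ is at most $m-1$.

ii) Suppose that $m=3$ and $\dim\mathcal E=2$. Then all three boundary equilibria exist, and the 2-coexistence equilibria of each pair of viruses form an arc joining the boundary equilibria of that pair. All three arcs lie in $\mathcal E$.

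iii) If $\mathcal E$ is a topological manifold, it is homeomorphic to a closed ball of dimension at most $m-1$. Each such ball occurs for some system.

*Proof:* Let $p\in\mathcal E$ be a 2-coexistence equilibrium, and consider the bivirus subsystem containing it. Suppose that its Jacobian at $p$ has an eigenvalue with positive real part. The unstable manifold theorem gives a nonconstant solution in $\mathcal D$ with $x(t)\to p$ as $t\to-\infty$. Then solutions starting arbitrarily near $\mathcal E$ leave the neighborhood $\mathcal D\setminus\{x(0)\}$, contradicting stability. So $p$ belongs to the set $\mathcal S$ of that subsystem. For $m=2$, Lemma 2 now gives i).

For $m=3$, Lemmas 1 and 2 show that $\mathcal E\setminus\mathcal D_+$ lies in the union of a finite set and at most three arcs. The arcs meet only at boundary equilibria. This union contains no 2-simplex, so Lemma 4 gives $\dim\mathcal C\le2$, and i) follows.

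If $\dim\mathcal E=2$, then $\dim\mathcal C=2$. The nonzero 1-cycle of Lemma 4 contains a simple closed curve. The only possibility is the union of all three arcs, which proves ii).

A compact contractible manifold of dimension at most two is a ball, so the first part of iii) follows from i) and Lemma 3. For the second part, let $0\le d<m$. Take $n=1$, $\delta^k=1$, $\beta^k=2$ for $k\le d+1$, and $\beta^k=1/2$ otherwise. Then $z=\sum_{k\le d+1}x^k$ and $f=\sum_{k>d+1}x^k$ satisfy

$$\dot z=z(1-2z-2f),\qquad \dot f\le-f/2. \tag{2}$$

The $d$-simplex $\{z=1/2,\ f=0\}$ is therefore globally stable and locally exponentially stable. ∎

## 4. Exact computation with three viruses

A node with unit healing rates and constant forces $g^1,g^2,g^3$ settles at the levels $g^k/(1+g^1+g^2+g^3)$. We study what can be computed by composing this operation.

A *circuit* over a box starts with a *supply*, which is a finite list of nonnegative regular functions, called *signals*, for each of three viruses. A function is *available* for virus $k$ if it is a positive constant plus a nonnegative linear combination of the signals of virus $k$. To add a *gate*, choose inputs $g^k$ available for virus $k$, and append $g^k/(1+g^1+g^2+g^3)$ to the signals of virus $k$, for $k=1,2,3$. A circuit has finitely many gates, and all its signals are regular.

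Part ii) of the next lemma will let us make the networks strongly connected without losing exactness.

**Lemma 5.** On $[a,b]^N$, let the supply of each virus consist of $t_j-a$ and $b-t_j$, $j\in[N]$.

i) Any finitely many positive regular functions can be made available for all three viruses.

ii) Given regular functions $T^1,T^2,T^3$, there is a circuit with the following property. For each $k$, there is a linear combination $S^k$ of all signals of virus $k$, with strictly positive coefficients, such that $T^k+S^k$ is constant.

*Proof:* Call a circuit *balanced* if, for each $k$ and each signal $x$ of virus $k$, some function $C-x$ is available for virus $k$. The supply alone is balanced, and so is a union of balanced circuits. A balanced circuit has this property:

(∗) If $g$ is available for virus $k$, and $f$ is a real linear combination of $1$ and the signals of virus $k$, then $\Lambda g+f$ is available for virus $k$ for all large $\Lambda$.

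Let $\mathcal A$ be the set of functions available for all three viruses in some balanced circuit. It is closed under sums and positive multiples. It contains $1$, $t_j-a+\sigma$ and $b-t_j+\sigma$ for every $\sigma>0$.

We claim that $f,g\in\mathcal A$ implies $f/g\in\mathcal A$. By (∗), $f_1=f-\sigma g$ is available for small $\sigma>0$. For large $\Lambda$, add six gates whose inputs are the cyclic shifts of

$$(f_1,\ \Lambda g-f_1,\ \Lambda g-1)\quad\text{and}\quad(\Lambda g+1,\ \Lambda g-1,\ \Lambda g-1).$$

Their denominators are $2\Lambda g$ and $3\Lambda g$. Each virus receives the new signals

$$\frac{f_1}{2\Lambda g},\qquad \frac12-\frac{f_1}{2\Lambda g},\qquad \frac12-\frac1{2\Lambda g},\qquad \frac13\pm\frac1{3\Lambda g}.$$

Both $f_1/g$ and $1/g$ occur with both signs, so the circuit remains balanced. Moreover, $f/g=\sigma+f_1/g$ is available. This proves the claim. Since $fg=f/(1/g)$, the set $\mathcal A$ is also closed under products.

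A polynomial positive on $[a,b]^N$ is positive on $[a-\sigma,b+\sigma]^N$ for some $\sigma>0$. By Handelman's theorem [6], it is a nonnegative linear combination of products of the affine functions $t_j-a+\sigma$ and $b-t_j+\sigma$ that define this box. So it lies in $\mathcal A$. Taking quotients proves i), with a balanced circuit.

For ii), take a balanced circuit in which each $C+T^k$ is available, with $C$ large. Let $\Sigma^k$ be the sum of all signals of virus $k$. By (∗), some function $C'-T^k-\Sigma^k$ is available for virus $k$. Rearranging its representation gives ii). ∎

A state variable provides a poorer supply than that of Lemma 5. The third virus makes up the difference.

**Lemma 6.** On $Q=[0,1]^N$, let the supply be $u_j$ for virus 1 and $(1-u_j)/3$ for viruses 2 and 3, $j\in[N]$. Any finitely many positive regular functions on $Q$ can be made available for all three viruses.

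*Proof:* Suppose that $f$ is available for one virus and $C-f$ for a second. Listing these two viruses first, add a gate with inputs $((\Lambda+1)f,\ C-f,\ 1)$. Its denominator is $q=2+C+\Lambda f$. Then add a gate with inputs $(1,\ 1+4\Lambda(C-f)/q,\ 1)$, whose denominator is $4(2+C+\Lambda C)/q$. The remaining virus receives a positive multiple of $f+(2+C)/\Lambda$. Thus $f+\sigma$ can be made available for it, for any $\sigma>0$.

Taking $f=u_j+\sigma/2$ makes $u_j+\sigma$ available for viruses 2 and 3. Taking next $f=1-u_j+\sigma/2$ makes $1-u_j+\sigma$ available for virus 1. For small $\sigma$, the given functions are positive and regular on $[-\sigma,1+\sigma]^N$. Apply Lemma 5 i) on that box, substituting the functions just obtained for its supply. ∎

## 5. Almost globally stable sets for three viruses

Call a smooth function $V$ on $Q=[0,1]^N$ *confining* if, for every $j$, $\partial_jV<0$ on $\{u_j=0\}$ and $\partial_jV>0$ on $\{u_j=1\}$.

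**Proposition 1.** Let $V$ be a confining polynomial. There are a tri-virus system and a smooth embedding $\xi:Q\to\mathcal D$ with the following properties. The coordinate map $u=(x_1^1,\dots,x_N^1)$ is a left inverse of $\xi$, and:

i) every solution from $\mathcal D_+$ enters a fixed compact, positively invariant neighborhood $\mathcal R$ of $\xi(Q)$;

ii) for some positive definite quadratic form $E^2$ in $x-\xi(u)$, the function $L=V(u)+E^2$ satisfies $\dot L\le-c(|\nabla V|^2+E^2)$ on $\mathcal R$;

iii) the 3-coexistence equilibria are exactly the points $\xi(u)$ with $\nabla V(u)=0$.

*Proof:* *Step 1: the circuit.* After multiplying $V$ by a small positive constant, we may assume that $p(u)=u-\nabla V(u)$ maps $Q$ into $(\sigma,1-\sigma)^N$ for some $\sigma\in(0,1/6)$. Put $\Gamma=|\nabla V|=|p-u|$.

Use Lemma 6 to make the functions

$$p_j-\sigma,\qquad 1-\sigma-p_j,\qquad G_j=\frac{3p_j}{1-p_j}$$

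available for all three viruses. Let $T^k$ be the sum of all signals of virus $k$ in this first circuit, including the supply. Append the circuit given by Lemma 5 ii) on $[\sigma,1-\sigma]^N$, evaluated at $t=p(u)$. Then

$$T^k(u)+S^k(p(u))=C^k+T^k(u)-T^k(p(u))=C^k+O(\Gamma) \tag{3}$$

for constants $C^k$. The left side is available for virus $k$, with a positive coefficient on every signal of that virus in the combined circuit.

*Step 2: the network.* Let $\varepsilon>0$ be small and put $s_*=1/(2+4\varepsilon)$. In this proof, implied constants do not depend on $\varepsilon$. The nodes are $N$ *ports* $1,\dots,N$, three *sources* $o_1,o_2,o_3$, and one node for each gate. Define the *nominal state* $\xi(u)$ as follows.

- Port $j$ has levels $(u_j,\ (1-u_j)/3,\ (1-u_j)/3)$.
- A gate has its three signals as levels.
- Source $o_k$ has level $1/2$ for virus $k$ and level $\varepsilon s_*$ for each other virus. Its susceptible fraction is then $s_*$.

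Each signal is thus the nominal level at some node. To *wire* a function $c+\sum_ic_i\xi_i^k$ available for virus $k$ means to replace it by the linear form $2c\,x_{o_k}^k+\sum_ic_ix_i^k$. The nominal value of this form is the original function.

Let $\Phi^k$ be the wired left side of (3) plus $\sum_{l\ne k}x_{o_l}^k$. Its nominal value is $\Phi_*^k+O(\Gamma)$, where $\Phi_*^k=C^k+2\varepsilon s_*$.

The forces at a gate are its wired inputs. The forces at port $j$ are the wired functions $(G_j,1,1)$. The forces at $o_k$ are

$$g^k=(2+\varepsilon b_k)x_{o_k}^k+\varepsilon\Phi^k,\qquad g^l=2\varepsilon x_{o_l}^l\quad(l\ne k),\qquad\text{where } b_k=4-2\Phi_*^k.$$

All healing rates equal 1. Finally, at each port, multiply both the healing rate and the force of virus 1 by $\varepsilon$.

In the graph of $B^k$, the source $o_k$ has an edge to and from every other node. Hence Assumption 1 holds.

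*Step 3: an absorbing set.* At source $o_k$, write $z$ for the level of virus $k$ and $f$ for the sum of the other levels. Then $\dot f\le-f+O(\varepsilon)$. For small $\varepsilon$, we also have $\dot z\ge z/5$ whenever $z\le1/4$ and $f\le1/10$. By Lemma 1 i), property i) holds with

$$\mathcal R=\{x\in\mathcal D:\ z\ge1/4\text{ and }f\le1/10\text{ at every source}\}.$$

*Step 4: deviations from the nominal state.* A bar denotes a nominal value at the current $u$, and $\Delta$ denotes the deviation from it. Collect the deviations in a vector $e$, in this order:

1. the levels that make up $f$ at each source;
2. the three levels $z$;
3. the variables at the ports;
4. the variables at the gates, in order of construction.

At each port or gate, list $\Delta s_i$ first and then the $\Delta x_i^k$. Omit $\Delta x_j^1=0$ at ports. Then $e$ is a linear function of $x-\xi(u)$, and $|e|\asymp|x-\xi(u)|$.

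Since $-u_j+(1-u_j)G_j/3=(p_j-u_j)/(1-p_j)$, we have

$$\dot u_j=\varepsilon\Big(-\frac{\partial_jV}{1-p_j}+O(|e|)\Big). \tag{4}$$

At source $o_k$, for $l\ne k$,

$$\begin{aligned}\dot x^l&=-\Delta x^l+O(\varepsilon|e|),\\ \dot z&=-2z\Delta z-2zf+\varepsilon s(b_kz+\Phi^k)\\ &=-2z\Delta z-2z\Delta f+O(\varepsilon(|e|+\Gamma)).\end{aligned} \tag{5}$$

The last equality uses $\bar f=2\varepsilon s_*=\varepsilon s_*(b_k/2+\Phi_*^k)$. At a gate,

$$\dot s=-\Big(1+\sum_k\bar g^k\Big)\Delta s-s\sum_k\Delta g^k,\qquad \dot x^k=-\Delta x^k+\bar g^k\Delta s+s\Delta g^k. \tag{6}$$

At port $j$, (6) holds with $k$ restricted to $k\ge2$ and with an additional term $-\dot u_j$ in $\dot s$. Each $\Delta g^k$ in (6) involves only earlier entries of $e$.

By (4), nominal values change at rate $O(\varepsilon(|e|+\Gamma))$. Therefore, on $\mathcal R$,

$$\dot e_a=-\lambda_ae_a+O\Big(\sum_{b<a}|e_b|\Big)+O(\varepsilon(|e|+\Gamma)),\qquad \lambda_a\ge\tfrac12.$$

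Set $E^2=\sum_a\omega^{2a}e_a^2$. In the variables $\omega^ae_a$, the triangular couplings are $O(\omega)$. Fixing $\omega>0$ small, independently of $\varepsilon$, gives

$$\tfrac{d}{dt}E^2\le-\tfrac12E^2+C\varepsilon E(E+\Gamma). \tag{7}$$

Also, (4) gives $\dot V\le-c\varepsilon\Gamma^2+C\varepsilon\Gamma E$. Adding these inequalities and applying Young's inequality, we obtain for small $\varepsilon$

$$\dot L\le-c(\varepsilon\Gamma^2+E^2). \tag{8}$$

Fixing $\varepsilon$ proves ii). An equilibrium in $\mathcal D_+$ lies in $\mathcal R$, so it satisfies $E=\Gamma=0$ by (8). Conversely, (4)–(6) vanish when $E=\Gamma=0$. This proves iii). ∎

The next lemma is proved in the Appendix.

**Lemma 7.** Let $M\subset\mathbb R^N$, $N\ge2$, be a nonempty compact real algebraic set. There is a confining polynomial $V\ge0$ on $Q$ whose zero set $Z\subset Q$ is a translated and rescaled copy of $M$. Its other critical points in $Q$ are finite in number and nondegenerate, and none is a local minimum. If $M$ is nonsingular, then $V\asymp|\nabla V|^2\asymp\operatorname{dist}(\cdot,Z)^2$ near $Z$.

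**Theorem 2.** Let $M$ be a nonempty compact real algebraic set. There is a tri-virus system satisfying Assumption 1 whose 3-coexistence equilibria consist of a set $\mathcal E$ homeomorphic to $M$ and finitely many unstable hyperbolic points. The set $\mathcal E$ is almost globally stable. If $M$ is nonsingular, then $\mathcal E$ is diffeomorphic to $M$ and is also locally exponentially stable. Every closed smooth manifold occurs in this way.

*Proof:* Apply Proposition 1 to the polynomial of Lemma 7, and let $\mathcal E=\xi(Z)$. On $\mathcal R$, the function $L$ is nonnegative, is nonincreasing along solutions, and vanishes exactly on $\mathcal E$. Hence $\mathcal E$ is stable. By LaSalle's principle and connectedness of limit sets, each solution from $\mathcal D_+$ approaches either $\mathcal E$ or one of the remaining 3-coexistence equilibria.

At such an equilibrium, $L$ has a nondegenerate critical point whose Hessian $H$ has a negative eigenvalue. Expanding Proposition 1 ii) to second order shows that $J^\top H+HJ$ is negative definite. By the inertia theorem [12], $J$ has no imaginary eigenvalue, and it has as many unstable eigenvalues as $H$ has negative ones. Its stable manifold therefore has measure zero.

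If $M$ is nonsingular, then near $\mathcal E$ we have $L\asymp\operatorname{dist}(x,\mathcal E)^2$ and $\dot L\le-cL$, which gives exponential stability. Finally, the Nash–Tognoli theorem [2, Theorem 14.1.10] states that every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set. ∎

**Remark 1.** Both parts of global stability are needed in Theorem 1. The set $\mathcal E$ above is stable and attracts almost all of $\mathcal D_+$. Adding the finitely many unstable points gives a set that attracts all of $\mathcal D_+$. Both sets can have any dimension.

## 6. Globally stable manifolds for four or more viruses

By Lemma 4, a globally stable continuum in which all viruses coexist must reach a face where some virus is extinct. With four viruses, that face carries a tri-virus system, and Theorem 2 suggests that it has room for a boundary of any dimension. To use this room, we split virus 3 into two nearly identical viruses and treat their ratio as a coordinate.

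For a function $V$ on $Q$, define

$$Q'=\{u\in Q:\tfrac16\le u_N\le\tfrac15\},\qquad \alpha=6-\frac1{u_N}\in[0,1],$$

$$\Gamma^2=\sum_{j<N}(\partial_jV)^2+\alpha(1-\alpha)(\partial_NV)^2\quad\text{on }Q'. \tag{9}$$

From now on, $\Gamma$ has this meaning. The next lemma is proved in the Appendix.

**Lemma 8.** Let $W$ be a compact contractible smooth manifold of positive dimension. For some $N$ there is a confining polynomial $V\ge0$ on $Q$ such that:

a) $Z=V^{-1}(0)\cap Q'$ is a submanifold diffeomorphic to $W$, and $V\asymp\Gamma^2\asymp|\nabla V|^2\asymp\operatorname{dist}(\cdot,Z)^2$ near $Z$ in $Q'$;

b) at every zero of $\Gamma$ in $Q'\setminus Z$, either $\alpha=0$ and $\partial_NV<0$, or $\alpha=1$ and $\partial_NV>0$.

**Theorem 3.** Let $m\ge4$, and let $W$ be a compact smooth manifold. Some $m$-virus system satisfying Assumption 1 has a globally stable set of equilibria diffeomorphic to $W$ if, and only if, $W$ is contractible. In that case the set can also be made locally exponentially stable.

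*Proof:* Necessity is Lemma 3, and a point is realized by (2). Let $W$ be contractible of positive dimension, and take $V$ from Lemma 8. We first treat $m=4$ by modifying the proof of Proposition 1.

*Step 1: the network.* Keep $p_j=u_j-\partial_jV$ for $j<N$, but set

$$p_N=u_N+(6u_N-1)(1-5u_N)\partial_NV.$$

The coefficient of $\partial_NV$ is negative at $u_N=0$ and $u_N=1$. So, after rescaling $V$, we again have $p(Q)\subset(\sigma,1-\sigma)^N$. On $Q'$,

$$6u_N-1=\alpha u_N,\qquad 1-5u_N=(1-\alpha)u_N,$$

and hence $|p-u|\le\Gamma$.

Let the first circuit also make available

$$F^3=C_1+(6u_N-1)\partial_NV,\qquad F^4=C_1-(1-5u_N)\partial_NV,$$

where $C_1$ is large enough that both are positive on $Q$. Before building the second circuit, add $\nu=u_N/(1-u_N)$ to each $T^k$. This function is regular on $Q\cap\{u_N\le1-\sigma\}$, which contains $Q'$ and $[\sigma,1-\sigma]^N$. Thus (3) holds on $Q'$.

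Build the network as before, with the following changes.

1. Virus 4 has the same rates as virus 3, apart from the exceptions below. In particular, the two share the source $o_3$.

2. There is a new node $o_0$ with unit healing rates and forces $(2x_{o_1}^1,\ 2x_{o_2}^2,\ 4x_{o_3}^3,\ 2x_{o_3}^4)$.

3. At port $N$, virus 1 has healing rate 1 and force $3x_{o_0}^1$.

4. In $\Phi^1,\dots,\Phi^4$, the term $\nu(u)$ is wired as $x_{o_0}^1$, $x_{o_0}^2$, $\tfrac12x_{o_0}^3$ and $x_{o_0}^4$, respectively.

5. The function $F^3$, wired in virus 3, is added to $\Phi^3$. The function $F^4$, wired in the same manner with $x^4$ in place of $x^3$, is added to $\Phi^4$. In the definition of $b_3$, the constant $\Phi_*^3$ is increased by $C_1$.

Each virus still reaches every node from its source, and every node feeds back to that source. So Assumption 1 holds.

At $o_3$, let $z=x_{o_3}^3+x_{o_3}^4$ and $f=x_{o_3}^1+x_{o_3}^2$. The set $\mathcal R$ is positively invariant and absorbing as before. On $\mathcal R$, define $u\in Q'$ by

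$$u_j=x_j^1\quad(j<N),\qquad \alpha=x_{o_3}^4/z,\qquad u_N=1/(6-\alpha).$$

At the old nodes, define $\xi(u)$ by dividing the former nominal level of virus 3 between viruses 3 and 4 in proportions $1-\alpha$ and $\alpha$.

At $o_0$, the nominal forces are $(1,1,2(1-\alpha),\alpha)$, with denominator $5-\alpha=1/\nu$. We take the corresponding levels $(\nu,\nu,2(1-\alpha)\nu,\alpha\nu)$ as nominal. Port $N$ then has nominal forces $(3\nu,1,1-\alpha,\alpha)$. These reproduce its nominal levels, because $\nu/(1+\nu)=u_N$. The map $\xi:Q'\to\mathcal D$ is again a smooth embedding with left inverse $u$.

*Step 2: local stability.* For a single function $\Psi=\Phi_*^3+O(\Gamma)$, the construction gives

$$\bar\Phi^3=(1-\alpha)(\Psi+\alpha u_N\partial_NV),\qquad \bar\Phi^4=\alpha(\Psi-(1-\alpha)u_N\partial_NV). \tag{10}$$

Their sum is $\Psi$. So (5) holds at $o_3$, with $\Phi^3+\Phi^4$ in place of $\Phi^3$. With $s=s_{o_3}$, we also have

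$$\dot\alpha=\frac{\varepsilon s}{z}\big((1-\alpha)\Phi^4-\alpha\Phi^3\big). \tag{11}$$

Since $\dot u_N=u_N^2\dot\alpha$, equations (10) and (11) give

$$\dot u_N=\varepsilon\big(-\kappa\,\alpha(1-\alpha)\partial_NV+O(|e|)\big),\qquad \kappa=2s_*u_N^3\asymp1. \tag{12}$$

Equation (4) holds for $j<N$. Treat $o_0$ and port $N$ as gates, listed in that order immediately after the sources. The deviations of viruses 3 and 4 at $o_3$ are $(1-\alpha)\Delta z$ and $\alpha\Delta z$. Thus (5)–(7) remain valid, and $\mathcal E=\xi(Z)$ consists of equilibria. Moreover,

$$\dot V\le-c\varepsilon\Gamma^2+C\varepsilon|\nabla V|E.$$

Let $\mathcal B$ be the set of zeros of $\Gamma$ outside $Z$. It is compact by Lemma 8 a). By Lemma 8 b), it has an open neighborhood $\mathcal O$ in $Q'$ on which $|\partial_NV|\ge c_0>0$. We fix $\mathcal O$ independently of $\varepsilon$. Its closure misses $Z$, since $\nabla V=0$ on $Z$.

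Outside $\mathcal O$, Lemma 8 a) and compactness give $|\nabla V|\le C\Gamma$. For small $\varepsilon$, therefore, (8) holds whenever $u\notin\mathcal O$. As in Theorem 2, it follows that $\mathcal E$ is locally exponentially stable.

*Step 3: a relative estimate.* The error in (12) is too large when virus 3 or virus 4 is rare. We claim that every solution from $\mathcal D_+$ eventually satisfies

$$\dot u_N=\varepsilon\,\alpha(1-\alpha)\big(-\kappa\,\partial_NV+O(\varepsilon)\big), \tag{13}$$

with an implied constant independent of $\varepsilon$ and of the solution.

By (7), eventually $E=O(\varepsilon)$. Fix $k\in\{3,4\}$ and put $y_i^k=x_i^k/x_{o_3}^k$, which is defined for $t>0$. Let $\bar y_i^k$ be the corresponding ratio of nominal levels. The factor $1-\alpha$ or $\alpha$ cancels, so $\bar y^k$ is smooth on all of $Q'$. For $i\ne o_3$,

$$\dot y_i^k=-(1+\lambda)y_i^k+s_i\sum_j\beta_{ij}^ky_j^k,\qquad \bar y_i^k=\bar s_i\sum_j\beta_{ij}^k\bar y_j^k,$$

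where

$$\lambda=\dot x_{o_3}^k/x_{o_3}^k=-1+(2+\varepsilon b_3)s+\varepsilon s\,\Phi^k(y^k).$$

The sums involve only $o_3$, where $y^k=\bar y^k=1$, and nodes listed before $i$.

Eventually $s=\frac12+O(\varepsilon)$. Since $\Phi^k(y^k)\ge0$, we then have $\lambda\ge-\frac12$. Induction along the list of nodes gives $y^k=O(1)$ eventually, and hence $\lambda=O(\varepsilon)$. A second induction, using $s_i=\bar s_i+O(\varepsilon)$ and $\frac d{dt}\bar y^k=O(\varepsilon)$, gives $y^k=\bar y^k+O(\varepsilon)$ eventually.

Equation (11) can be written as $\dot\alpha=\varepsilon s\,\alpha(1-\alpha)(\Phi^4(y^4)-\Phi^3(y^3))$. By (10), $\Phi^4(\bar y^4)-\Phi^3(\bar y^3)=-2u_N\partial_NV$. This proves (13).

*Step 4: global attraction.* For small $\varepsilon$ and $u\in\mathcal O$, (13) gives

$$\partial_NV\,\dot u_N\le-c\varepsilon\,\alpha(1-\alpha)(\partial_NV)^2. \tag{14}$$

Together with (4) and (7), this yields (8) for $u\in\mathcal O$ as well. Thus (8) holds at all large times along every solution from $\mathcal D_+$.

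It follows that $\Gamma^2+E^2$ is integrable in time. It has a bounded derivative, so it tends to zero. Hence $u(t)$ approaches one of the three disjoint compact sets

$$Z,\qquad \mathcal B\cap\{\alpha=0\},\qquad \mathcal B\cap\{\alpha=1\}.$$

Recall that $0<\alpha(t)<1$. In the second case, Lemma 8 b) and (14) make $\alpha$ eventually increasing, so it cannot tend to 0. The third case is excluded in the same way. Therefore $x(t)$ approaches $\mathcal E$.

*Step 5: more viruses.* For $k\ge5$, set $\delta_i^k=1$ and $\beta_{ij}^k=\varepsilon$ for all $i,j$, with nominal levels zero. Then $\dot x_i^k=-x_i^k+O(\varepsilon|e|)$. List these levels first in $e$, and include them in $f$ at the sources. Equations (4)–(7) and (10)–(13) keep their form, so the same proof applies. ∎

## 7. Examples

*Example 1.* Let $N\ge2$, let $r$ be the distance from the center of $Q$, and take $V=(r^2-1/16)^2$. This polynomial is confining. Its critical set is a sphere together with one nondegenerate maximum. The resulting tri-virus system has an almost globally stable sphere $S^{N-1}$ of 3-coexistence equilibria, and exactly one further 3-coexistence equilibrium. By Corollary 1, no choice of network makes such a sphere globally stable.

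*Example 2.* A three-dimensional ball is a globally stable set of equilibria for some system with four viruses, but for none with three. Four viruses also suffice for balls of every higher dimension, and for compact contractible smooth manifolds whose boundary is not simply connected.

## 8. Conclusion

We determined, for every $m\ge2$, which compact smooth manifolds can be globally stable sets of equilibria of the competitive SIS networked model. For two and three viruses, only balls of dimension at most $m-1$ occur. The plane of [5] therefore has the largest possible dimension. Although the tri-virus system is not monotone, its two-virus faces are, and the algebraic structure of the equilibria carries their rigidity into the interior. From four viruses on, contractibility is the only obstruction.

Several questions remain. We do not know whether a two-dimensional globally stable set for three viruses can fail to be a manifold. We have not estimated the number of nodes needed for a given shape. We also do not know whether Theorems 2 and 3 hold for undirected networks or for equal healing rates.

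## Appendix A: Proof of Lemma 7

Let $r$ be the distance from the center of $Q$. Place a copy $Z$ of $M$ in the interior of the ball $K=\{r\le1/4\}$. Let $V_0$ be the sum of the squares of a finite set of generators of the ideal of $Z$. The Łojasiewicz gradient inequality [9] gives

$$V_0^{\vartheta}\le C|\nabla V_0|\quad\text{near }Z,\text{ for some }\vartheta\in(0,1). \tag{15}$$

Choose $c>0$ so small that $\{V_0\le c\}\cap Q$ lies in the interior of $K$ and (15) holds there. Then $X=K\cap\{V_0\ge c\}$ is a cobordism from $X_0=K\cap\{V_0=c\}$ to $\partial K$.

Every component of $X$ meets $X_0$, because $K$ is connected. Thus $H_0(X,X_0)=0$. Under this condition all critical points of index zero can be cancelled [10, Theorem 8.1]. So there is a Morse function $X\to[c,1]$ with no critical point of index zero, having $X_0$ and $\partial K$ as its regular levels $c$ and $1$.

Extend this function by $V_0$ inside and by $4r$ outside. It increases strictly across both seams, so they can be smoothed without creating critical points. The result is a smooth confining function $V_1$. It equals $V_0$ near $Z$, is positive off $Z$, and has only finitely many critical points off $Z$, all nondegenerate and of positive index.

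The ratio $V_1/V_0$ extends to a smooth positive function on $Q$. Approximate it in $C^2$ by a polynomial $\mu$, and set $V=\mu V_0$. We have $\nabla V=\mu\nabla V_0+V_0\nabla\mu$. By (15), there is a fixed neighborhood of $Z$ in which all close approximations have no critical point off $Z$. Outside that neighborhood, the critical points persist with their indices, and no others appear. The confining property also persists.

If $M$ is nonsingular, the differentials of the generators span the conormal space at each point of $Z$. The Hessian of $V$ is then positive definite in the normal directions, which gives the stated estimates. ∎

## Appendix B: Proof of Lemma 8

We construct a smooth map $h$ for which $V=|h|^2$ has the required properties, and then approximate $h$ by a polynomial map. Write $\nabla'$ and $D'$ for derivatives in $(u_1,\dots,u_{N-1})$.

*Step 1: thickening $W$ to a ball.* A closed manifold of positive dimension is not contractible, so $\partial W\neq\emptyset$. Using a collar, choose a smooth $\phi:W\to[-1,\frac12]$ with $\phi^{-1}(-1)=\partial W$ and no critical point in $\{\phi\le0\}$. Then $\{\phi\ge t\}$ is diffeomorphic to $W$ for $-1\le t\le0$. The set

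$$K=\{(w,v)\in W\times\mathbb R^6:\ |v|^2\le\phi(w)+\tfrac34\}$$

is a compact contractible smooth manifold. Its boundary is simply connected, because removing the codimension-six submanifold $\{v=0\}$ from $\partial K$ leaves $\{\phi>-\frac34\}\times S^5$.

A compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a ball ([15]; see [10, §9, Proposition A]). Put $N=\dim W+7$, and let $r$ be the distance from the center of $[0,1]^{N-1}$. We identify $K$ with $\{r\le\frac14\}$, so that $v$ and $\phi$ become functions on this ball.

*Step 2: a smooth map.* Choose a smooth $\psi:[0,1]\to(-\frac12,\infty)$ with

$$\psi(0)=1,\quad \psi'(0)<0,\quad \psi(\tfrac16)=0,\quad \psi(\tfrac15)=1,\quad \psi'>0\text{ on }[\tfrac16,1].$$

Set $h_0=(v,\ \phi-\psi(u_N))$.

Let $\eta\ge0$ be smooth and supported in $(-\infty,-\frac12)$, with $\eta(-\frac34)>0$. Using any metric on $W$, define $Y=v\cdot\partial_v-\eta(\phi)\operatorname{grad}\phi$. On $\partial K$, for every $u_N\in[0,1]$,

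$$Y(|v|^2-\phi)=2|v|^2+\eta|\operatorname{grad}\phi|^2>0,$$

$$Y|h_0|^2=2|v|^2+2\eta\,(\psi-\phi)|\operatorname{grad}\phi|^2>0.$$

The first inequality says that $Y$ points outward, so $Yr>0$ on $\partial K$.

For small $\tau\in(0,\frac1{12})$, extend $v,\phi,Y$ smoothly over the shell $\frac14\le r\le\frac14+3\tau$, keeping $Yr>0$, $Y|h_0|^2>0$ and $\phi<1$ there. In particular, $h_0\neq0$ on the shell. Now compose $v$ and $\phi$ with a smooth radial map that is the identity for $r\le\frac14+2\tau$ and sends the rest of the cube into the shell. This defines $h_0$ on $Q$, with $\phi<1$ everywhere and $h_0\ne0$ for $r\ge\frac14$.

Let $h=e^{\chi(r)}h_0$ and $V=|h|^2$. Here $\chi$ is smooth and nondecreasing, vanishes for $r\le\frac14$, and has a sufficiently large derivative for $r\ge\frac14+\tau$.

*Step 3: its properties.* We have $YV>0$ for $\frac14\le r\le\frac14+\tau$. For larger $r$, the first term dominates in

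$$\nabla'V=e^{2\chi}\big(2\chi'|h_0|^2\nabla' r+\nabla'|h_0|^2\big).$$

Hence $\nabla'V\ne0$ for $r\ge\frac14$, and the confining inequalities hold for $j<N$. They hold for $j=N$ because $\partial_NV=2e^{2\chi}(\psi-\phi)\psi'$.

Suppose that $\nabla'V=0$ and $h\ne0$ at a point of $Q'$. Then $r<\frac14$, $v=0$, $\phi\ne\psi$ and $d\phi=0$. In particular, $0<\phi\le\frac12$. Thus $\partial_NV\ne0$, and it is negative if $\alpha=0$ and positive if $\alpha=1$. This proves b).

The zero set $Z$ of $h$ in $Q'$ is the graph $\psi(u_N)=\phi$ over $\{v=0,\ \phi\ge0\}$, so it is diffeomorphic to $W$. It meets $\partial Q'$ only in the relative interior of the face $\{\alpha=0\}$. The derivative $Dh$ is onto along $Z$, since $\psi'>0$. The derivative $D'h$ is onto along $Z\cap\{\alpha=0\}$, since $d\phi\neq0$ where $\phi=0$.

Now $\nabla V=2(Dh)^\top h$. Use the surjectivity of $D'h$ near $\partial Z$. Near the rest of $Z$, where $\alpha(1-\alpha)$ is bounded below, use the surjectivity of $Dh$. On an open neighborhood $U$ of $Z$ in $Q'$, we obtain

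$$\Gamma\asymp|\nabla V|\asymp|h|\asymp\operatorname{dist}(\cdot,Z).$$

This proves a).

*Step 4: polynomial approximation.* Replace $h$ by a polynomial map that is sufficiently close in $C^1(Q)$. The confining inequalities persist. The zero set in $Q'$ stays inside $U$. The two surjectivity conditions are stable [4], so they hold along the straight homotopy between the two maps. The zero set therefore keeps its diffeomorphism type, and the estimates on $U$ remain valid. So a) persists, and $\Gamma$ has no other zero in $U$.

On the compact set $Q'\setminus U$, property b) amounts to three conditions:

- $\nabla V\ne0$ everywhere;
- on $\{\alpha=0\}$, either $\nabla'V\ne0$ or $\partial_NV<0$;
- on $\{\alpha=1\}$, either $\nabla'V\ne0$ or $\partial_NV>0$.

Each condition is open in the $C^1$ topology, so b) persists as well. ∎
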